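\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A one-step proof of the GMRES estimate for a preconditioned sixth
order compact approximation of the Helmholtz Dirichlet problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gryazin studied a sixth order compact scheme for the 1D Helmholtz equation
with Dirichlet conditions, preconditioned by the second order scheme. He
proved that GMRES has convergence factor at most $k^4h^2/(12\delta_0)$ if
$kh<\pi/5$ and $k^2$ lies at distance at least $\delta_0>0$ from the spectrum
of the discrete negative Laplacian. We obtain this theorem by comparing one
GMRES step with one correction by the preconditioner. The proof uses no
residual polynomial, no general convergence theorem for GMRES and no
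eigenvalues of the sixth order matrix. It gives the same constant at every
single step, admits complex $k$ and restarts, and needs no restriction on
$kh$. For the Dirichlet problem in the unit cube, with real $k$,
$0<kh<\pi/5$ and the corresponding spectral gap, the same step gives the
factor $\max\{7/10,\ k^4h^2/(12\delta_0)\}$.

\medskip\noindent
\textbf{Keywords} Helmholtz equation $\cdot$ compact schemes $\cdot$ GMRES
$\cdot$ lower order preconditioning $\cdot$ defect correction
\end{abstract}

\section{Introduction}

A fast solver for a low order discretization can be reused as a
preconditioner for a more accurate one (see e.g.\ \cite{orz}). Gryazin
\cite{g} applied this strategy to sixth order compact schemes, including
Sutmann's 3D scheme \cite{sut}, and observed that the iteration counts fall
as the grid is refined. His convergence analysis concerns the model problem
\begin{equation}\label{problem}
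\nabla^2u+k^2u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $k$ is constant and $\Omega$ is the unit interval or the unit cube.

The main theorem of that paper \cite[Theorem~3]{g} explains the observation
in one dimension. Suppose that $kh<\pi/5$ and that $k^2$ keeps a distance
$\delta_0>0$ from the discrete spectrum. Then the preconditioned matrix is
diagonalizable with eigenvalues $1+O(h^2)$, and the residuals of GMRES
\cite{ss} satisfy
$\|r_n\|_2\le\bigl(k^4h^2/(12\delta_0)\bigr)^n\|r_0\|_2$.

The proof in \cite{g} starts from the polynomial minimax bound for GMRES on
diagonalizable matrices. A trial polynomial, found from a linear system with
binomial coefficients, gives a general estimate \cite[Theorem~1]{g}. (Gryazin
notes that this part could be shortened.) The estimate is then applied by
computing the eigenvalues of both schemes, their quotients, and the condition
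number of the eigenvector matrix. The latest treatment known to us, by
Gryazin, Gonzales and Li \cite[Section~3.1]{ggl}, takes the same route for a
related family of schemes and quotes the general estimate.

We replace this chain by a single comparison. Correcting the current iterate
once with the preconditioner produces a candidate for the next GMRES iterate.
The residual of this candidate is small because the two schemes differ by a
matrix of norm at most $|k|^4h^4/12$. The only eigenvalues we compute are
those of the second difference matrix, in terms of which the hypothesis is
stated.

The ingredients are classical, and our contribution is the shorter proof
assembled from them. The correction is a step of defect correction \cite{st}.
It is also the step of the simplified Krylov subspace (SKS) algorithm, which
in \cite{g} is derived from the polynomial proof. One-step comparisons for
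minimal residual methods appear in \cite{ees}, and the bound for GMRES by
powers of $\|I-B\|_2$, where $B$ is the system matrix, is in
\cite[Chapter~3]{kel}. Bounding this norm by the size of a perturbation times
the size of an inverse is familiar in Helmholtz preconditioning from Gander,
Graham and Spence \cite{ggs} and Spence \cite[Section~5.2]{sp}, who then pass
to GMRES through a field-of-values estimate.

Section~2 contains the complete proof of the main theorem, which is
Theorem~\ref{main} below. Section~3 is a supplement that applies the same
step in the cube. All references to the contents of \cite{g} are to its arXiv
version.

\section{The one-dimensional model problem}

Let $N\ge1$ and $h=1/(N+1)$. Let $\Lambda$ be the $N\times N$ matrix with
ones directly above and below the diagonal and zeros elsewhere. After
multiplication by $h^2$, the sixth order scheme of \cite{g} and the second
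order scheme for (\ref{problem}) have the matrices
\begin{equation}\label{matrices}
\begin{aligned}
A&=\Bigl(1-\frac{k^4h^4}{360}\Bigr)\Lambda
   +\Bigl(-2+k^2h^2-\frac{7k^4h^4}{90}\Bigr)I,\\
A_p&=\Lambda-(2-k^2h^2)I.
\end{aligned}
\end{equation}
The equation $AU=F$ is solved in the right preconditioned form
\begin{equation}\label{system}
AA_p^{-1}Y=F,\qquad A_pU=Y.
\end{equation}
Until Theorem~\ref{main}, $A$ and $A_p$ may be any square matrices of the
same size with $A_p$ invertible.

\begin{definition}[\cite{g,ggl}]\label{order}
We call (\ref{system}) an \emph{$m$th order preconditioned system} if
$AA_p^{-1}=V^{-1}(I+h^mD)V$ for an invertible $V$ and a diagonal $D$ with
$\max_i|d_{ii}|<M$, where $M$ is independent of $h$.
\end{definition}

Given $U^{(0)}$, put $r_0=F-AU^{(0)}$ and
\[
K_n=\operatorname{span}\{(AA_p^{-1})^jr_0:\ 0\le j<n\},\qquad
S_n=U^{(0)}+A_p^{-1}K_n .
\]
By definition, the GMRES iterate $U^{(n)}$ minimizes $\|F-AU\|_2$ over
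$U\in S_n$. We write $r_n=F-AU^{(n)}$ and
\[
E=I-AA_p^{-1}=(A_p-A)A_p^{-1}.
\]
The residual $r=F-AU$ of any $U\in S_n$ lies in
$r_0+AA_p^{-1}K_n\subset K_{n+1}$. Hence
\begin{equation}\label{step}
U+A_p^{-1}r\ \text{ lies in $S_{n+1}$ and has residual }\
r-AA_p^{-1}r=Er.
\end{equation}

This already gives the general estimate \cite[Theorem~1]{g}. We record it for
completeness; the proof of the main theorem will not use it.

\begin{theorem}\label{general}
For an $m$th order preconditioned system, the GMRES residuals satisfy
$\|r_n\|_2\le\|V^{-1}\|_2\|V\|_2\,(Mh^m)^n\|r_0\|_2$.
\end{theorem}

\begin{proof}
Applying (\ref{step}) $n$ times, starting from $U^{(0)}$, gives a point of
$S_n$ with residual $E^nr_0=V^{-1}(-h^mD)^nVr_0$. By minimality,
$\|r_n\|_2\le\|E^nr_0\|_2$.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{main}
Let $A$ and $A_p$ be given by (\ref{matrices}) with $k\in\mathbb C$. Suppose
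that, for a constant $\delta_0>0$ independent of $h$,
\begin{equation}\label{gap}
\min_{1\le j\le N}\left|\frac{4\sin^2(j\pi h/2)}{h^2}-k^2\right|\ge\delta_0 .
\end{equation}
Then (\ref{system}) is a second order preconditioned system, and for all
$n\ge0$ the GMRES residuals satisfy
\begin{equation}\label{estimate}
\|r_{n+1}\|_2\le q\,\|r_n\|_2,\qquad q=\frac{|k|^4h^2}{12\,\delta_0}.
\end{equation}
In particular, $\|r_n\|_2\le q^n\|r_0\|_2$.
\end{theorem}

\begin{proof}
The real symmetric matrix $\Lambda$ has the $N$ distinct eigenvalues
$2\cos(j\pi h)=2-4\sin^2(j\pi h/2)$, $1\le j\le N$, as one sees by applying
it to the vectors $(\sin(lj\pi h))_{l=1}^N$. Thus $\|\Lambda\|_2\le2$. Since
$A_p$ is normal, (\ref{gap}) says that it is invertible with
$\|A_p^{-1}\|_2\le1/(\delta_0h^2)$. Subtracting the matrices in
(\ref{matrices}) gives
\[
E=\frac{k^4h^4}{360}\,(\Lambda+28I)\,A_p^{-1},\qquad\text{so}\qquad
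\|E\|_2\le\frac{|k|^4h^4}{360}\cdot30\cdot\frac1{\delta_0h^2}=q.
\]
By (\ref{step}) with $U=U^{(n)}$ and minimality,
$\|r_{n+1}\|_2\le\|Er_n\|_2\le q\|r_n\|_2$.

Finally, $E$ is a rational function of $\Lambda$ and is therefore
diagonalizable, say $E=-h^2V^{-1}DV$. Then $AA_p^{-1}=V^{-1}(I+h^2D)V$ and
$|d_{ii}|\le\|E\|_2/h^2\le|k|^4/(12\delta_0)$. Any larger constant serves as
$M$.
\end{proof}

For real $k$ this contains \cite[Theorem~3]{g} with the same constant, and
the assumption $kh<\pi/5$ made there is not needed. Each cycle of restarted
GMRES is itself a GMRES run, so (\ref{estimate}) holds for every restart
length. It also holds for the SKS algorithm, which repeats the correction
(\ref{step}) and therefore has $r_{n+1}=Er_n$.

The definition in \cite{g} takes the invertibility of $A$ as given, whereas
our proof does not use it. Whenever the estimate is informative, that is,
when $q<1$, invertibility follows from $A=(I-E)A_p$. For $q\ge1$ it does not
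follow from the two stated hypotheses of \cite[Theorem~3]{g}. Indeed, for
$h=1/6$ and $t=k^2h^2$, the eigenvalue
$t-(2-\sqrt3)-t^2(28+\sqrt3)/360$ of $A$ changes sign between $t=2-\sqrt3$
and $t=0.3$. At its zero we have $kh<\pi/5$, and (\ref{gap}) holds on this
grid for some $\delta_0>0$.

The same proof covers the schemes of order $2\nu$, $\nu\ge2$, in
\cite[Theorem~3.3]{ggl}. For these,
$A_p-A=2\sum_{j=2}^{\nu}(-k^2h^2)^j/(2j)!\cdot I$. Under (\ref{gap}) we
therefore obtain (\ref{estimate}) with $q$ replaced by
$\frac{2}{\delta_0h^2}\sum_{j=2}^{\nu}|kh|^{2j}/(2j)!$.

\section{The three dimensional Dirichlet problem}

\subsection{The compact scheme and its preconditioner}

On the unit cube, let $t=k^2h^2$, $T=2I-\Lambda$ and
\[
T_1=T\otimes I\otimes I,\qquad T_2=I\otimes T\otimes I,\qquad
T_3=I\otimes I\otimes T.
\]
After multiplication by $h^2$, the seven-point scheme and the sixth order
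compact scheme of \cite{sut}, as written in \cite[Section~3.1]{g}, have the
matrices
\begin{equation}\label{matrices3}
\begin{aligned}
A_p&=tI-T_1-T_2-T_3,\\
A&=A_p+\frac16\Bigl(1+\frac t{30}\Bigr)(T_1T_2+T_1T_3+T_2T_3)
 -\frac{T_1T_2T_3}{30}-\frac{t^2}{12}\Bigl(1-\frac t{30}\Bigr)I.
\end{aligned}
\end{equation}

\subsection{Convergence analysis}

Under the restriction $kh<\pi/5$, the convergence factor $3/4$ is derived in
\cite[Section~3.4]{g} for $k^2<25$. It is also stated there, with the proof
omitted, for $k>6$ on sufficiently fine grids with a spectral gap. One bound
for $E$ covers both cases.

\begin{theorem}\label{cube}
Let $A$ and $A_p$ be given by (\ref{matrices3}), with $k$ real and
$0<kh<\pi/5$. Suppose that $|s/h^2-k^2|\ge\delta_0>0$ for every eigenvalue
$s$ of $T_1+T_2+T_3$. Then the residuals of GMRES and of the SKS algorithm
satisfy
\[
\|r_{n+1}\|_2\le
\max\Bigl\{\frac7{10},\ \frac{k^4h^2}{12\,\delta_0}\Bigr\}\,\|r_n\|_2 .
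\]
\end{theorem}

\begin{proof}
By (\ref{step}) it suffices to bound $\|E\|_2$. The matrices $T_1,T_2,T_3$
have a common orthonormal eigenbasis. Take a basis vector with eigenvalues
$x,y,z\in(0,4)$, and put $s=x+y+z$. On this vector $E$ acts as multiplication
by $(a-b)/(s-t)$, where
\[
a=\frac16\Bigl(1+\frac t{30}\Bigr)(xy+xz+yz)-\frac{xyz}{30},\qquad
b=\frac{t^2}{12}\Bigl(1-\frac t{30}\Bigr).
\]
Since $0<t<2/5$, $xyz/30\le xy/6$ and $xy+xz+yz\le s^2/3$, we have
\[
0\le a\le cs^2\quad\text{with }c=\frac{38}{675},\qquad
0\le b\le\frac{t^2}{12}.
\]
If $s\le6t/5$, then $cs^2\le t^2/12$. If $6t/5\le s\le12$, then
$cs^2\le\frac7{10}(s-t)$. By convexity, the latter inequality needs checking
only at the two endpoints, where it follows from $t^2/12\le7t/50$ and
$144c<8.12<\frac7{10}(12-t)$. In both cases
\[
|a-b|\le\max\{a,b\}\le\max\Bigl\{\frac7{10}|s-t|,\ \frac{t^2}{12}\Bigr\}.
\]
Dividing by $|s-t|\ge\delta_0h^2$ completes the proof.
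\end{proof}

Under these hypotheses the factor is $7/10$ as soon as
$k^4h^2\le8.4\,\delta_0$, which gives the assertion about fine grids. If
$k^2<25$ and $0<kh<\pi/5$, we may take $\delta_0=2$. Indeed,
$s/h^2\ge12\sin^2(\pi h/2)/h^2\ge27$ for $h\le1/3$, while for $h=1/2$ we have
$s/h^2=24$ and $k^2<2$. Then $k^4h^2/(12\delta_0)=k^2t/24<5/12$, and the
factor is again $7/10$.

\section{Conclusions}

In the 1D Dirichlet problem, the two schemes differ by at most
$|k|^4h^4/12$ in norm, and the gap condition bounds the inverse of the
preconditioner by $1/(\delta_0h^2)$. A GMRES step does at least as well as
one correction by the preconditioner, so it multiplies the residual norm by
at most the product of these two numbers. This is Gryazin's estimate.

In the cube, under the hypotheses of Theorem~\ref{cube}, the same step gives
a mesh independent factor on fine grids. That bound does not explain the
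acceleration observed in the 3D experiments of \cite{g}, and we make no claim
about Neumann or Sommerfeld-like boundary conditions.

\end{document}
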